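# On the Fundamental Limits of Randomized Ensembles: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized ensemble classifier (REC) answers each query with one of $M$ classifiers, drawn at random. Dbouk & Shanbhag (2023) showed that if the members have adversarial risks $\eta_1\le\dots\le\eta_M$, then the risk of the REC lies between $\min_k \eta_k/k$ and $\eta_M$, and that neither bound can be improved. Their proof of the lower bound uses a structural formula for the risk, an iterated redistribution argument, and a minimization over $M!$ cells of the simplex. In this work, we replace all three steps by one counting inequality and its integral. We prove the entire theorem from the definitions, including tightness. The same inequality also shows that *every* ensemble attaining the lower bound can attain it by sampling its best members uniformly.

## 1. Introduction

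Small perturbations of the input can change the prediction of a deep network (Szegedy et al., 2013), and standard defenses such as adversarial training (Madry et al., 2018) give only partial protection. Randomized ensembles (Pinot et al., 2020) aim to add robustness at the inference cost of a single model, by hiding from the attacker which model will be run. Their measured gains, however, can vanish under better attacks (Dbouk & Shanbhag, 2022). It is therefore natural to ask: *how much can randomization help?*

Theorem 3 of Dbouk & Shanbhag (2023), their main result on ensembles of arbitrary size, answers this question: the best risk compatible with $\eta_1\le\dots\le\eta_M$ is exactly $\min_k\eta_k/k$. The answer is simple, but its proof takes several pages.

**Contributions.** We give a self-contained proof of that theorem in which the lower bound takes two displayed lines. The idea is that if $k$ classifiers are each sampled with probability at least $t$, then one of them has risk at least $\eta_k$. The attacker thus inflicts a loss of at least $t$ on at least an $\eta_k$ fraction of the data, and integrating over $t$ gives the bound. We also prove the theorem's claim about uniform sampling for every ensemble that attains the bound, whereas the original proof verifies it on a constructed example.

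## 2. Background and Related Work

**Limits of Randomized Ensembles.** The only earlier proof we know is that of Dbouk & Shanbhag (2023). It obtains the lower bound in three stages:

1. The risk is written as a sum of maxima of linear functions, indexed by configurations in $\{0,1\}^M$ (their Proposition 1).
2. This sum is relaxed, and its index sets are repeatedly replaced by unions and intersections until they form a chain (their Lemmas 3 and 4).
3. The resulting function is minimized by cutting the simplex into $M!$ cells and comparing the vertices of the cells (their Lemma 5).

We use none of these results, but we keep two ideas from that paper. One is to let the attacker target a single member at each data point. The other is the example for tightness, of which ours is an explicit finite version.

**Mixtures of Classifiers.** Gnecco Heredia et al. (2023, Section 3) characterize when a mixture beats its best member. They also show that its risk is at most the average risk of its members. Our one-line proof of the upper bound is their argument, and amounts to the convexity already used by Dbouk & Shanbhag.

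**Level Sets.** The tools we use are classical. Integrating over level sets is the standard way to pass from set functions to weight vectors (Choquet, 1954; Lovász, 1983). Expected maxima with given marginals have long been bounded through their tails (Lai & Robbins, 1976). Lemma 5 of Dbouk & Shanbhag also contains a discrete level-set decomposition of the sampling vector. Our simplification comes from slicing the loss and the sampling vector at the *same* level, which leaves nothing to redistribute or minimize.

## 3. Preliminaries & Problem Setup

**Notation.** Write $[M]=\{1,\dots,M\}$. A *setup* consists of classifiers $f_1,\dots,f_M:\mathbb R^d\to[C]$ with $C\ge2$, a nonempty closed and bounded perturbation set $\mathcal S\subset\mathbb R^d$, and a distribution $\mathcal D$ of labeled points $\mathsf z=(\mathbf x,y)$. Probabilities and expectations refer to $\mathsf z\sim\mathcal D$. A perturbation $\boldsymbol\delta\in\mathcal S$ *fools* $f_i$ at $\mathsf z$ if $f_i(\mathbf x+\boldsymbol\delta)\ne y$.

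An REC runs $f_i$ with probability $\alpha_i$, where $\boldsymbol\alpha$ lies in the probability simplex $\Delta_M$. We write $\mathbf e_i$ for the standard basis vectors, and $\mathbf u_k=\frac1k(\mathbf e_1+\dots+\mathbf e_k)$ for uniform sampling of the first $k$ classifiers.

**Definition 1.** The *adversarial loss* and *adversarial risk* of the REC are

$$
R_{\boldsymbol\alpha}(\mathsf z)=\max_{\boldsymbol\delta\in\mathcal S}\sum_{i=1}^M\alpha_i\,\mathbb 1\{f_i(\mathbf x+\boldsymbol\delta)\neq y\},
\qquad
\eta(\boldsymbol\alpha)=\mathbb E[R_{\boldsymbol\alpha}].
$$

The maximum exists because the sum takes finitely many values. As is implicit in the original paper, the losses are assumed measurable, so that the risks are defined.

Let $\mathcal V_i$ be the set of points at which some perturbation fools $f_i$. The individual risk of $f_i$ is $\eta_i=\eta(\mathbf e_i)=\mathbb P(\mathcal V_i)$. On $\mathcal V_i$ the attacker can collect the weight $\alpha_i$, and outside $\mathcal V_i$ it cannot. Hence, for every $j\in[M]$,

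$$
\alpha_j\mathbb 1_{\mathcal V_j}\;\le\;R_{\boldsymbol\alpha}\;\le\;\sum_{i=1}^M\alpha_i\mathbb 1_{\mathcal V_i}. \tag{1}
$$

## 4. Tight Bounds on the Adversarial Risk

We now state the theorem and comment on it. The complete proof is in Appendix A.

**Theorem 1** (Dbouk & Shanbhag, 2023, Theorem 3). *Let $0<\eta_1\le\dots\le\eta_M\le1$ and $c=\min_{k\in[M]}\eta_k/k$.*

**(a) Bounds.** *In every setup with these individual risks, and for all $\boldsymbol\alpha\in\Delta_M$,*

$$
c\;\le\;\eta(\boldsymbol\alpha)\;\le\;\eta_M .
$$

**(b) Tightness.** *Every such setup attains the upper bound at $\mathbf e_M$. For any perturbation set with at least $M$ points, some such setup has $\eta(\mathbf u_k)=\eta_k/k$ for all $k$, and so attains the lower bound.*

**(c) Optimal sampling.** *If such a setup attains the lower bound at any $\boldsymbol\alpha$, then it attains it at $\mathbf u_m$ for some $m\in\arg\min_k\eta_k/k$.*

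**Intuition.** Draw the weights $\alpha_i$ as bars of unit width, with total area $1$. A horizontal line at height $t$ that meets $k$ bars meets one with index at least $k$. Attacking that classifier alone gives a loss of at least $t$ with probability at least $\eta_k\ge ck$. So every horizontal slice contributes at least $c$ times its area to the risk.

**Ties.** The original statement writes $m=\arg\min_k\eta_k/k$. When the minimizer is unique, (c) gives exactly this $m$. When there are several, all of them work in the setup of (b), but in a general setup one must choose. For example, take $\mathcal S=\{\mathbf 0\}$ and $(\eta_1,\eta_2)=(\frac12,1)$, so that $\eta(\boldsymbol\alpha)=\frac12\alpha_1+\alpha_2$. Both indices are minimizers, yet $\eta(\mathbf u_1)=\frac12=c$ while $\eta(\mathbf u_2)=\frac34$.

**Generality.** The proof of (a) uses only (1). It therefore applies to any loss that satisfies (1), whatever the classifiers or the geometry of the attack.

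## 5. Discussion

We have shown that the fundamental limit of randomized ensembles follows from a counting fact: among $k$ distinct positive integers, one is at least $k$. This is the source of the ratios $\eta_k/k$, and its equality case is the reason that uniform sampling of the best members is optimal at the limit. The other results of Dbouk & Shanbhag (2023), on two or three classifiers and on algorithms, are separate from this theorem and are not revisited here.

## A. Proofs

### A.1. Proof of Theorem 1(a)

**Upper bound.** Taking expectations in (1) gives $\eta(\boldsymbol\alpha)\le\sum_i\alpha_i\eta_i\le\eta_M$.

**Lower bound.** For $t>0$, let $N(t)$ be the number of indices $i$ with $\alpha_i\ge t$. If $N(t)\ge1$, the largest such index $j$ satisfies $j\ge N(t)$. By (1), $R_{\boldsymbol\alpha}\ge t$ on $\mathcal V_j$. Therefore

$$
\mathbb P\{R_{\boldsymbol\alpha}\ge t\}\;\ge\;\eta_j\;\ge\;c\,j\;\ge\;c\,N(t). \tag{2}
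$$

The inequality between the outer terms also holds when $N(t)=0$. Integrating it gives

$$
\eta(\boldsymbol\alpha)=\int_0^\infty\mathbb P\{R_{\boldsymbol\alpha}\ge t\}\,dt\;\ge\;c\int_0^\infty N(t)\,dt=c\sum_{i=1}^M\alpha_i=c. \tag{3}
$$

∎

### A.2. Proof of Theorem 1(b)

We have $\eta(\mathbf e_M)=\eta_M$ by definition.

For the lower bound, pick distinct $\boldsymbol\delta_1,\dots,\boldsymbol\delta_M\in\mathcal S$. Since $\mathcal S$ is bounded, we can pick $\mathbf x_1,\dots,\mathbf x_{M+1}$ so that the sets $\mathbf x_l+\mathcal S$ are pairwise disjoint. Let $\mathcal D$ give $(\mathbf x_l,1)$ mass $\eta_l-\eta_{l-1}$, where $\eta_0=0$ and $\eta_{M+1}=1$. Let $f_i$ output $2$ at $\mathbf x_1+\boldsymbol\delta_i,\dots,\mathbf x_i+\boldsymbol\delta_i$, and $1$ everywhere else.

Then $\boldsymbol\delta$ fools $f_i$ at $(\mathbf x_l,1)$ exactly when $\boldsymbol\delta=\boldsymbol\delta_i$ and $l\le i$. So $f_i$ has risk $\eta_i$, and no perturbation fools two classifiers. Hence $R_{\mathbf u_k}(\mathbf x_l,1)$ equals $1/k$ for $l\le k$ and $0$ for $l>k$, which gives $\eta(\mathbf u_k)=\eta_k/k$. ∎

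### A.3. Proof of Theorem 1(c)

Suppose $\eta(\boldsymbol\alpha)=c$. By (2) and (3), $\mathbb P\{R_{\boldsymbol\alpha}\ge t\}=cN(t)$ for almost every $t>0$. Both sides are left-continuous, so this holds for every $t>0$. Put $a=\max_i\alpha_i$ and $m=N(a)$.

- At $t=a$, all terms of (2) are equal, so $j=m$ and $\eta_m=cm$. Thus $m$ minimizes $\eta_k/k$, and the $m$ indices of weight $a$ are $1,\dots,m$.
- At $t=2a$, we have $N(t)=0$, so $R_{\boldsymbol\alpha}<2a$ almost surely.

Consequently, almost surely no perturbation fools two of $f_1,\dots,f_m$, and fooling one of them forces $R_{\boldsymbol\alpha}\ge a$. Hence

$$
\eta(\mathbf u_m)\;\le\;\frac1m\,\mathbb P\{R_{\boldsymbol\alpha}\ge a\}=c,
$$

and equality follows from part (a). ∎
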